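\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\br{{\bm r}}
\def\bk{{\bm k}}
\def\bA{{\bm A}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\C{\mathbb{C}}

\title[$n$-Correlations Below the Square-Root Barrier]{High-Order Symmetry-Adapted $n$-Correlations Below the Square-Root Barrier Via Joint Evaluation Over Many Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An atomic cluster expansion with $K$ basis functions is usually evaluated with on the order of $K$ operations per atom. In large systems, fast matrix multiplication lowers this to roughly $\sqrt K$. We prove that the square root is not the limit. There are absolute constants $\delta>0$, $\nu_0$ and $C$ such that, for total degree $D$ and correlation order $\nu_0\le\nu\le D$, the values and gradients of any such model at $N\ge K^C$ atoms can be computed exactly from the atomic features with $O(K^{1/2-\delta})$ arithmetic operations per atom. The same holds for dense polynomials whose degree and number of variables are both at least $\nu_0$. The main tool is a matrix identity that makes the short index of a sufficiently thin three-way tensor almost free. The constants are far from practical.
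\end{abstract}

\maketitle

\section{Introduction}

Machine-learned interatomic potentials owe much of their accuracy to the symmetries built into them, and their reach is set by the cost of evaluating them at every atom of a simulation. For polynomial models, such as moment tensor potentials \cite{Shapeev} and the atomic cluster expansion (ACE) \cite{Drautz,Dusson}, this cost is a question of algebraic complexity. The ACE energy of atom $i$ is
\begin{equation}\label{eq:ace}
 \varphi(A^{(i)})=\sum_{\bk\in\cK}c_\bk\prod_t A^{(i)}_{k_t},
\end{equation}
where the features $A^{(i)}_k$ describe the neighbourhood of the atom, and $\cK$ is a set of $K$ multi-indices selected by degree and symmetry.

Kaliuzhnyi and Ortner \cite{KO} analysed the recursive evaluator of \cite{Dusson,PACE}, in which each basis function is a product of two earlier nodes of a graph. They showed that $(1+o(1))K$ nodes suffice when the correlation order $\nu\ge4$ is fixed and the degree tends to infinity. This is optimal if every basis function must be formed at every atom. A simulation, however, needs only $\varphi$ and its gradient, and it uses the same coefficients at a large number $N$ of atoms. The quantity to optimize is therefore the cost per atom of evaluating \eqref{eq:ace} for $i=1,\dots,N$ together.

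The classical approach to this problem is the baby-step giant-step method \cite{PS,BK,NZ}. One writes each monomial as a product of two halves, forms roughly $\sqrt K$ halves at each atom, and applies the coefficients to all atoms at once by fast matrix multiplication. There are two good reasons to expect that $\sqrt K$ is the true cost. A single evaluation of a generic model with $K$ parameters needs about $\sqrt K$ multiplications even when all linear operations are free. Moreover, for multilinear models no fixed order of tensor contractions uses fewer than $\sqrt K$ products per atom, however large $N$ is and however the individual contractions are carried out (see \S~\ref{sec:barrier}).

In this paper we show that this expectation is false. For all sufficiently high correlation orders, and polynomially many atoms, the cost per atom is $O(K^{1/2-\delta})$ with an absolute constant $\delta>0$. The bound counts all arithmetic operations, and it is uniform when order and degree grow together. We split each monomial into two long factors and a short one, and use cancellations between different atoms to remove almost the entire cost of the short factor.

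To our knowledge, this is the first exponent below $1/2$ for algebraic multipoint evaluation of polynomials of fixed degree in many variables. The algebraic algorithms that do better for bivariate polynomials \cite{NZ,NSSV} exploit high degree in few variables. The amortized algorithms of \cite{vdHL} require a precomputation that depends on the evaluation points, which in a simulation change at every step. The method of Kedlaya and Umans \cite{KU} works with bit operations over finite rings, and its tables are exponential in the number of variables.

Our construction descends from Pan's trilinear aggregation \cite{Pan}, in which several problems share a product and the unwanted terms are corrected afterwards. See \cite{SB} for a recent treatment, and \cite{Fischer,ALPPW} for the recent refutations of the hyperclique hypothesis, which overcome a related barrier. One level of our construction has the combinatorial structure of graphs covered by induced matchings \cite{AMS} and of coded caching \cite{MN}, and we build it from Nisan--Wigderson designs \cite{NW}. A single round of aggregation and correction of this kind only reproduces the square root. The new step is to aggregate the corrections themselves, repeatedly and in alternating contraction orders, while keeping the number of atoms polynomial.

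\section{The ACE Model}

\subsection{Background: Features and Invariant Basis}
An atom whose neighbours have relative positions $\br_j$ is described by the features $A_k=\sum_j\phi_k(\br_j)$, where $\phi_k$ is a one-particle basis. We use the three settings of \cite{KO}. With $n,l\ge0$ and $m\in\mathbb Z$, the indices and their degrees are
\[
\begin{array}{lll}
 G=\mathbb T: & k=m, & \deg k=|m|,\\
 G=SO(2): & k=(n,m), & \deg k=n+|m|,\\
 G=O(3): & k=(n,l,m),\ |m|\le l,\quad & \deg k=n+l.
\end{array}
\]
For a multiset $\bk=[k_t]_t$ put $\bA_\bk=\prod_tA_{k_t}$. Let $\cK_G(\le\nu,D)$ be the set of multisets with at most $\nu$ elements such that
\[
 \textstyle\sum_t\deg k_t\le D,\qquad \sum_t m_t=0,\qquad\text{and, if } G=O(3),\quad \sum_t l_t\text{ is even}.
\]
We write $K$ for its cardinality. An ACE model of correlation order $\nu$ and total degree $D$ is a polynomial $\varphi=\sum_\bk c_\bk\bA_\bk$ supported on this set. Full $O(3)$-invariance imposes further linear conditions on $c$, but our upper bounds hold for every $c$. Orders $\nu>D$ only add powers of the single feature of degree zero, so we take $\nu\le D$.

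\subsection{Evaluation for Many Atoms}\label{sec:model}
An algorithm is a straight-line program over $\C$ with the operations $+,-,\times$. Every operation counts, including multiplication by a constant. The features $A^{(1)},\dots,A^{(N)}$ are independent inputs, and we do not count the cost of obtaining them from the positions. In our algorithms the coefficients $c$ are inputs too.

It is convenient to introduce weights $w_i$ and the single output
\begin{equation}\label{eq:Phi}
 \Phi=\sum_{i=1}^N w_i\,\varphi(A^{(i)}).
\end{equation}
Its derivatives in $w$ are the site energies. Its derivatives in the features, at $w_i=1$, are the gradients from which the forces are assembled. Its derivatives in $c$ are the sums $\sum_iw_i\bA_\bk^{(i)}$ used in fitting.

We use two known results.
\begin{itemize}
\item[(BS)] If a polynomial can be computed with $L$ operations, then it can be computed together with all its first partial derivatives with $O(L)$ operations \cite{BS}.
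\item[(MM)] For every $\eta>0$ there is an integer $\mu$ such that, whenever $Q\ge P^\mu$, the product of a $P\times P$ matrix and a $P\times Q$ matrix can be computed with $O(P^{1+\eta}Q)$ operations and has tensor rank $O(P^{1+\eta}Q)$.
\end{itemize}
Statement (MM) expresses the limit $\omega(1,1,\mu)-\mu\to1$ for the rectangular matrix multiplication exponent \cite{LR}. It also follows from the recent bound $\omega(1,1,\mu)\le\mu+1+1/(4\mu)$ of \cite[Corollary 1.2]{Uz}.

\subsection{The Square-Root Barrier}\label{sec:barrier}
To describe the limits of contraction, consider the multilinear problem
\begin{equation}\label{eq:multi}
 \sum_{i=1}^N\ \sum_{k_1,\dots,k_\nu=1}^F c_{k_1\cdots k_\nu}\,x^1_{ik_1}\cdots x^\nu_{ik_\nu},
\end{equation}
which has $K=F^\nu$ coefficients. A \emph{contraction scheme} is a rooted binary tree whose leaves are the arrays $c,x^1,\dots,x^\nu$. A leaf carries the space of linear forms in its array. An internal node carries the span of finitely many products $uv$, with $u$ and $v$ taken from the spaces of its two children. The space at the root must contain \eqref{eq:multi}. This allows an arbitrary bilinear algorithm at every node, including one that mixes different atoms.

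\begin{proposition}[Square-root barrier]\label{prop:barrier}
(i) Consider a $K'$-dimensional linear space of polynomials in $F$ variables. Every program that evaluates a generic member at one point uses at least $\sqrt{K'/2}-F-1$ multiplications of non-constant quantities, even if its constants depend arbitrarily on the polynomial.

(ii) For $\nu\ge3$, every contraction scheme for \eqref{eq:multi} uses at least $NF^{\lceil\nu/2\rceil}\ge N\sqrt K$ products.
\end{proposition}

Both parts follow from known arguments: the parameter count of \cite{PS} and the flattening bound of \cite{AKK}. We recall them in \S~\ref{sec:lower}. For $G=\mathbb T$ and $SO(2)$, the invariant models form a space of dimension $K'=K$. For $G=O(3)$ and fixed $\nu\ge3$, they form a space of dimension $K'=\Omega(K/D^2)$.

\section{Summary of Main Results}

\subsection{The Cost per Atom Is Below the Square Root}

\begin{theorem}[Cost per atom]\label{thm:main}
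There are absolute constants $\delta>0$, $\nu_0$ and $C$ with the following property. Let $G\in\{\mathbb T,SO(2),O(3)\}$, let $\nu_0\le\nu\le D$, and put $K=\#\cK_G(\le\nu,D)$. If $N\ge K^C$, then $\Phi$ and all its first partial derivatives can be computed with
\[
 O\big(N K^{1/2-\delta}\big)
\]
operations, where the implied constant is absolute.

The same holds when the ACE basis is replaced by the $K=\binom{F+\nu}{\nu}$ monomials of degree at most $\nu$ in $F$ variables, provided $F,\nu\ge\nu_0$, or by the $K=F^\nu$ monomials of \eqref{eq:multi}, provided $F\ge2$ and $\nu\ge\nu_0$.
\end{theorem}

At a sufficiently large fixed order, the total number of operations per atom is thus polynomially smaller than the number of nonlinear multiplications that a generic model needs at one atom. By Proposition~\ref{prop:barrier}(ii), every contraction scheme for \eqref{eq:multi} is then suboptimal by a power of $K$.

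The only property of the basis that we use is that it has a short description.

\begin{definition}
Let $E\ge2$ be an integer. A set $\cK$ of monomials has \emph{description size at most $E$} if each member has at most $E$ factors, and there is a directed acyclic multigraph with at most $E$ vertices and $E$ edges, a source and a sink, with the following property. Each edge is labelled by a monomial, and multiplying the labels along a path gives a bijection from the source--sink paths to $\cK$.
\end{definition}

\begin{theorem}[General sparsity patterns]\label{thm:general}
There are absolute constants $\delta_0>0$ and $C_0$ such that, for every set of $K$ monomials of description size at most $E$ and every $N\ge(EK)^{C_0}$, the sum $\Phi$ and all its first partial derivatives can be computed with $O(NE^4K^{1/2-\delta_0})$ operations.
\end{theorem}

\subsection{A Short Factor Is Almost Free}
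We will write each basis function as a product of three monomials. One comes from a short list of length $q$, and the other two come from long lists of length $M$. If $f_i\in\C^q$ and $g_i,h_i\in\C^M$ are the values of these lists at atom $i$, the task takes the form
\begin{equation}\label{eq:three}
 \Psi=\sum_{i=1}^N\sum_{a=1}^q f_{ia}\,g_i^{\top}T_a h_i,
 \qquad T_a\in\C^{M\times M}.
\end{equation}
The usual contraction costs at least $qM$ per atom, and the square root of the number of coefficients is $\sqrt q\,M$. The following identity, which is the core of the paper, replaces these powers of $q$ by an arbitrarily small one.

\begin{theorem}[Absorption identity]\label{thm:identity}
For every $\kappa>0$ there is a constant $C_1\ge1$ such that, for every $q\ge2$, there are positive integers
\[
 r\le s\le q^{C_1},\qquad s\le C_1q^{\kappa}r,
\]
matrices $X_1,\dots,X_q\in\{0,1\}^{s\times r}$, and linear maps $U,V:\C^{r\times q}\to\C^{s\times r}$ with integer coefficients, satisfying
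\begin{equation}\label{eq:identity}
 \operatorname{diag}(f_{1a},\dots,f_{ra})=U(f)^{\top}X_a+X_a^{\top}V(f)
 \qquad\text{for all } f \text{ and all } a=1,\dots,q.
\end{equation}
\end{theorem}

On the right of \eqref{eq:identity}, the matrices that depend on the data $f$ do not depend on $a$. The index $a$ occurs only in constant matrices, which can be merged with the coefficients $T_a$ once for all atoms. This gives Algorithm~\ref{alg}, in which $\langle P,Q\rangle=\sum_{j,j'}P_{jj'}Q_{jj'}$.

\begin{algorithm}
\DontPrintSemicolon
\caption{Joint evaluation of \eqref{eq:three}\label{alg}}
Divide the atoms into groups of $r$. For each group, collect its data as the rows of $f\in\C^{r\times q}$ and $g,h\in\C^{r\times M}$.\;
For each group, form $U(f)$ and $V(f)$.\;
For each group, compute $U(f)g$ and $V(f)h$ by (MM).\;
Form the matrices of the linear maps $g\mapsto\tilde g=\sum_aX_agT_a$ and $h\mapsto\tilde h=\sum_aX_ahT_a^{\top}$. Apply them to all groups at once by (MM).\;
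Return the sum over all groups of $\langle U(f)g,\tilde h\rangle+\langle\tilde g,V(f)h\rangle$.\;
\end{algorithm}

\begin{theorem}[Complexity of Algorithm~\ref{alg}]\label{thm:three}
For every $\kappa>0$ there is $\varepsilon_0\in(0,1]$ with the following property. For every fixed $\varepsilon\in(0,\varepsilon_0]$ there is $C_2$ such that, if $q\le M^\varepsilon$ and $N\ge M^{C_2}$, then $\Psi$ and all its first partial derivatives can be computed with
\[
 O\big(NM^{1+\kappa\varepsilon}\big)
\]
operations. The implied constant depends only on $\kappa$ and $\varepsilon$.
\end{theorem}

Reading $g$ and $h$ already requires $\Omega(NM)$ operations, so this is optimal up to the factor $(M^\varepsilon)^\kappa$.

\begin{remark}
The algorithm is not a contraction scheme, because its two terms use different trees: $f$ is contracted first with $g$ in one and with $h$ in the other. Each term contains monomials that mix different atoms, and these cancel only in the sum.
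\end{remark}

\subsection{Invariant Features and Tensor Rank}
Theorem~\ref{thm:three} also applies at low correlation order. Suppose that we evaluate a committee of $q$ models, or a model $\sum_af_a\varphi_a$ whose coefficients depend on invariant features $f_a$ of the central atom, such as functions of its charge.

\begin{corollary}[Many models at once]\label{cor:models}
Let $\nu\ge2$, and let $M$ be the number of monomials with at most $\lceil\nu/2\rceil$ factors in a given finite set of features. With $\kappa,\varepsilon,C_2$ as in Theorem~\ref{thm:three}, all values of $q\le M^\varepsilon$ models of order at most $\nu$ at $N\ge M^{C_2}$ atoms can be computed with $O(NM^{1+\kappa\varepsilon})$ operations.
\end{corollary}

There is also a consequence for tensor rank $R$ and for the asymptotic rank $\widetilde R(T)=\lim_jR(T^{\otimes j})^{1/j}$.

\begin{corollary}[Thin tensors]\label{cor:rank}
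Fix $\kappa>0$ and let $2\le q\le M^{\varepsilon_0}$, with $\varepsilon_0$ as in Theorem~\ref{thm:three}. There is $r\le q^{O(1)}$ such that every $T\in\C^q\otimes\C^M\otimes\C^M$ satisfies
\[
 R(T^{\oplus r})=O(rq^\kappa M)\qquad\text{and}\qquad \widetilde R(T)=O(q^\kappa M).
\]
\end{corollary}

A generic tensor of this format has rank at least $qM^2/(2M+q)\ge qM/3$, by counting parameters. Rank is known not to be additive under direct sums \cite{Shitov}. The corollary shows that for generic thin tensors additivity fails by a factor $\Omega(q^{1-\kappa})$. For the asymptotic rank, Strassen's argument \cite{Strassen} combined with (MM) gives the bound $q^{1/2+\kappa}M$, up to a constant, for sufficiently thin tensors.

\section{Conclusions}
At high correlation order and in large systems, the cost per atom of an ACE model is polynomially smaller than the square root of its basis size. Optimizing the auxiliary nodes of a single-atom graph, or the order of contractions, therefore does not lead to an asymptotically optimal evaluator.

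The result is one of arithmetic complexity. The proof gives an extremely small $\delta$ and correspondingly large $\nu_0$ and $C$, and we make no claim about numerical stability or practical speed. We also do not determine the optimal exponent. It remains open whether it tends to zero as $\nu\to\infty$, and how small the order $\nu_0$ can be.

\section{Proofs}

\subsection{The Absorption Identity}
We call the $r$ positions in a group of atoms \emph{slots}, and the values of $a$ \emph{labels}. A \emph{block} is a set of pairs (slot, label). Given a list of $s$ blocks, put $(X_a)_{\tau y}=1$ if $(y,a)\in\tau$, and $(X_a)_{\tau y}=0$ otherwise.

Consider the free abelian group on symbols $[y,z,a]$, where $y,z$ are slots and $a$ is a label. Let $\cR$ be the subgroup generated by
\begin{equation}\label{eq:relations}
 \sum_{(z,a)\in\tau}[y,z,a]\qquad\text{and}\qquad\sum_{(z,a)\in\tau}[z,y,a],
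\end{equation}
for all blocks $\tau$ and slots $y$. Note that $\cR$ is invariant under exchanging the first two entries of the symbols.

\begin{lemma}\label{lem:symbols}
If $[y,y,a]\in\cR$ for all $y$ and $a$, then \eqref{eq:identity} holds for some linear maps $U,V$ with integer coefficients.
\end{lemma}

\begin{proof}
Express each $[y,y,a]$ in the generators \eqref{eq:relations}, multiply by $f_{ya}$ and sum. This gives
\[
 \sum_{y,a}f_{ya}[y,y,a]
 =\sum_{\tau,y}U_{\tau y}\sum_{(z,a)\in\tau}[y,z,a]
 +\sum_{\tau,z}V_{\tau z}\sum_{(y,a)\in\tau}[y,z,a],
\]
where $U_{\tau y}$ and $V_{\tau z}$ are integer linear forms in $f$. The coefficient of $[y,z,a]$ in this equation is the $(y,z)$ entry of \eqref{eq:identity}.
\end{proof}

\begin{remark}[A two-level example]
Let the slots be the axis-parallel lines in $\{1,\dots,q\}^d$. For each grid point $t$, take a block consisting of the $d$ lines through $t$, where the line in direction $\beta$ has label $t_\beta$. For each line $y$ and each value $a'$ of one of its $d-1$ constant coordinates, take the singleton block $\{(y,a')\}$.

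Given $y$ and $a$, let $t$ be the point of $y$ whose free coordinate is $a$. Modulo $\cR$, the block of $t$ expresses $[y,y,a]$ through symbols $[y,z,a']$ in which $a'$ is a constant coordinate of $y$. The singletons put these symbols in $\cR$. Hence the identity holds with $s/r\le q/d+d-1$, which is about $2\sqrt q$ for $d\approx\sqrt q$.

The first step has reduced the $q$ possible labels to $d-1$ labels that $y$ can look up from an address, namely a direction. The general construction applies the same step to these addresses, then to their addresses, and so on. To keep $r$ polynomial in $q$, we store the coordinates of $t$ in slightly overlapping sets of bits, and track the few bits that are looked up incorrectly.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
\emph{Step 1: Parameters.} Fix an integer $p\ge2$ with $2/p\le\kappa$, and then an integer $\lambda\ge2$ with
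\[
 (e\lambda/2)^{2p^2}\le2^\lambda\qquad\text{and}\qquad p\,2^{-\lambda/2}\le\tfrac12.
\]
Let $u\ge1$ be the least integer with $2^{p\lambda u}\ge q$, and put $\ell=\lambda u$. Define
\[
 \cL_j=\mathbb F_2^{(p-j)\ell},\qquad 0\le j\le p.
\]
Thus $\cL_p$ has a single element. We prove the identity with label set $\cL_0$. The statement for $q$ labels follows by setting the other columns of $f$ to zero.

Write $|\cdot|$ for Hamming weight, and call a vector \emph{small} if its weight is at most $2pu$. The standard estimate for binomial sums shows that each $\cL_j$ contains at most $B=(e\lambda/2)^{2pu}$ small vectors. By the choice of $\lambda$,
\begin{equation}\label{eq:ball}
 B^p\le2^\ell.
\end{equation}

\emph{Step 2: Designs.} Put $b=2^{3p\lambda}$ and $I=\{1,\dots,p\ell\}\times\{1,\dots,b\}$. For each $1\le i\le p$ there are sets $S_{i,\gamma}\subset I$, indexed by $\gamma\in\cL_i$, with
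\begin{equation}\label{eq:design}
 \#S_{i,\gamma}=\dim\cL_{i-1},\qquad
 \#(S_{i,\gamma}\cap S_{i,\gamma'})\le u\quad\text{for }\gamma\ne\gamma'.
\end{equation}
Indeed, take the graphs of independent, uniformly random functions from $\{1,\dots,\dim\cL_{i-1}\}$ to $\{1,\dots,b\}$. Two of them agree in at least $u$ places with probability at most $2^{p\ell}b^{-u}=2^{-2p\ell}$, and there are fewer than $2^{2p\ell}$ pairs.

Let $P_{i,\gamma}:\mathbb F_2^I\to\cL_{i-1}$ be restriction to the coordinates in $S_{i,\gamma}$, taken in a fixed order.

\emph{Step 3: Slots.} A \emph{candidate} $y$ consists of $p$ components $(\alpha_i(y),y_i)$, $1\le i\le p$, where $\alpha_i(y)\in\cL_i$ and $y_i\in\mathbb F_2^I$ vanishes on $S_{i,\alpha_i(y)}$. Each component has $2^{\#I-\ell}$ possible values, so there are $r_0=2^{p(\#I-\ell)}$ candidates.

A \emph{chain of length $j$} is a sequence $\gamma=(\gamma_0,\dots,\gamma_j)$ with $\gamma_i\in\cL_i$. Its \emph{offsets relative to $y$} are
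\begin{equation}\label{eq:offset}
 o_i(\gamma,y)=\gamma_{i-1}-P_{i,\gamma_i}y_i\in\cL_{i-1},\qquad1\le i\le j.
\end{equation}
The chain is determined by its last entry $\gamma_j$, its offsets, and $y_1,\dots,y_j$.

A candidate $y$ is a \emph{slot} if $\alpha_i(y)-P_{i+1,\beta}y_{i+1}$ is not small for any $1\le i<p$ and $\beta\in\cL_{i+1}$. Consequently, for every slot $y$ and every chain $\gamma$ of length greater than $i\ge1$,
\begin{equation}\label{eq:good}
 o_{i+1}(\gamma,y)\text{ is small}\quad\Longrightarrow\quad\gamma_i\ne\alpha_i(y).
\end{equation}
For a uniformly random candidate, $\alpha_i(y)$ is uniform on $\cL_i$ and independent of $y_{i+1}$. Since $\#\cL_{i+1}/\#\cL_i=2^{-\ell}$, the probability of not being a slot is at most $pB2^{-\ell}\le p2^{-\ell/2}\le1/2$. The number $r$ of slots therefore satisfies $r_0/2\le r\le r_0$.

\emph{Step 4: Blocks.} For $0\le j\le p-1$, a block of level $j$ is specified by
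\begin{itemize}
\item all components of a candidate except component $j+1$;
\item small vectors $o_i\in\cL_{i-1}$ for $1\le i\le j$;
\item a vector $t\in\mathbb F_2^I$.
\end{itemize}
For $\beta\in\cL_{j+1}$, let $t^\beta$ be $t$ with its entries on $S_{j+1,\beta}$ set to zero. Complete the given components to a candidate $z^\beta$ by taking $(\beta,t^\beta)$ as component $j+1$. Let $\gamma^\beta$ be the chain of length $j$ with last entry $P_{j+1,\beta}t$ and offsets $o_1,\dots,o_j$ relative to $z^\beta$. The block is
\[
 \tau=\big\{(z^\beta,\gamma^\beta_0):\ \beta\in\cL_{j+1},\ z^\beta\text{ is a slot}\big\}.
\]
Different values of $\beta$ give different candidates. We list one block for every specification, even if it is empty or repeated.

There are $r_02^\ell$ blocks of level $0$, and at most $r_02^\ell B^j$ of level $j$. By \eqref{eq:ball}, their total number $s$ satisfies
\[
 r\le s\le p\,4^\ell r_0\le2p\,4^\ell r.
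\]
The minimality of $u$ gives $2^{p\ell}\le2^{p\lambda}q$. Hence $s\le2p\,4^\lambda q^{2/p}r$. Since $\#I=bp\ell$, we also have $s=2^{O(\ell)}=q^{O(1)}$. All constants depend only on $\kappa$, so these are the required size bounds.

\emph{Step 5: Cancellation.} For $0\le j\le p-1$, call $(y,z,\gamma)$ a \emph{triple of level $j$} if $y,z$ are slots, $\gamma$ is a chain of length $j$, and
\begin{itemize}
\item[(a)] $y$ and $z$ have the same component $i$ for every $i>j$;
\item[(b)] $y_i-z_i$ is supported in $S_{i,\alpha_i(y)}\cup S_{i,\alpha_i(z)}$ for $1\le i\le j$;
\item[(c)] $|o_i(\gamma,z)|\le2ju$ for $1\le i\le j$.
\end{itemize}
We claim that $[y,z,\gamma_0]\in\cR$ for every such triple. Every $(y,y,(a))$ is a triple of level $0$, so the claim and Lemma~\ref{lem:symbols} prove the theorem.

We use downward induction on $j$. Let $(y,z,\gamma)$ have level $j$, and put $\alpha=\alpha_{j+1}(z)$. Let $t$ be the vector that agrees with $z_{j+1}$ outside $S_{j+1,\alpha}$ and satisfies $P_{j+1,\alpha}t=\gamma_j$. Let $\tau$ be the block of level $j$ specified by the other components of $z$, the offsets $o_i(\gamma,z)$, and $t$. These offsets are small by (c). By construction $z^\alpha=z$ and $\gamma^\alpha=\gamma$. Thus \eqref{eq:relations} gives
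\begin{equation}\label{eq:peel}
 [y,z,\gamma_0]+\sum_{\substack{\beta\ne\alpha\\ z^\beta\text{ a slot}}}[y,z^\beta,\gamma^\beta_0]\in\cR.
\end{equation}
If $j=p-1$, the sum is empty because $\cL_p$ has one element, and the claim follows.

Suppose that $j<p-1$. Fix a term $\beta$ of the sum, and extend $\gamma^\beta$ to a chain $\gamma'$ of length $j+1$ by setting $\gamma'_{j+1}=\beta$. We show that $(z^\beta,y,\gamma')$ is a triple of level $j+1$; note that $y$ is now in the second position.

Condition (a) holds because $z^\beta$ differs from $z$ only in component $j+1$. For the same reason, (b) holds for $i\le j$. It also holds for $i=j+1$, since component $j+1$ of $y$ is $(\alpha,t^\alpha)$ and that of $z^\beta$ is $(\beta,t^\beta)$.

It remains to check (c), that is,
\begin{equation}\label{eq:newoffset}
 |o_i(\gamma',y)|\le2(j+1)u,\qquad1\le i\le j+1.
\end{equation}
Since $y_{j+1}=z_{j+1}=t^\alpha$, we have
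\[
 o_{j+1}(\gamma',y)=o_{j+1}(\gamma',z)=P_{j+1,\beta}(t-t^\alpha).
\]
The vector $t-t^\alpha$ is supported in $S_{j+1,\alpha}$, and $\beta\ne\alpha$. By \eqref{eq:design}, this offset has weight at most $u$, which proves \eqref{eq:newoffset} for $i=j+1$.

For $i\le j$, the definition of $\tau$ gives $o_i(\gamma',z)=o_i(\gamma,z)$. Hence all offsets of $\gamma'$ relative to the slot $z$ are small, and \eqref{eq:good} gives
\[
 \gamma'_i\ne\alpha_i(z),\qquad1\le i\le j.
\]
Now take $i=j,j-1,\dots,1$ in turn, assuming \eqref{eq:newoffset} for $i+1$. Then $o_{i+1}(\gamma',y)$ is small, so \eqref{eq:good} also gives $\gamma'_i\ne\alpha_i(y)$. By \eqref{eq:design}, the set $S_{i,\gamma'_i}$ meets each of $S_{i,\alpha_i(y)}$ and $S_{i,\alpha_i(z)}$ in at most $u$ positions. Using (b) and (c) for the original triple, we obtain
\[
 |o_i(\gamma',y)|\le|o_i(\gamma',z)|+|P_{i,\gamma'_i}(z_i-y_i)|\le2ju+2u.
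\]
This proves \eqref{eq:newoffset}.

By the induction hypothesis, $[z^\beta,y,\gamma^\beta_0]\in\cR$. By the symmetry of $\cR$, also $[y,z^\beta,\gamma^\beta_0]\in\cR$. Every term of the sum in \eqref{eq:peel} therefore lies in $\cR$, and so does $[y,z,\gamma_0]$.
\end{proof}

\subsection{Complexity Analysis of the Joint Evaluation}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We first check that Algorithm~\ref{alg} is correct. By \eqref{eq:identity}, the contribution of one group to $\Psi$ is
\begin{equation}\label{eq:twotrees}
\begin{split}
 \sum_a\big\langle T_a,\,g^{\top}\operatorname{diag}(f_{1a},\dots,f_{ra})h\big\rangle
 &=\sum_a\big\langle T_a,\,(U(f)g)^{\top}X_ah+(X_ag)^{\top}V(f)h\big\rangle\\
 &=\langle U(f)g,\tilde h\rangle+\langle\tilde g,V(f)h\rangle.
\end{split}
\end{equation}

Apply Theorem~\ref{thm:identity} with $\kappa/3$ in place of $\kappa$, obtaining $C_1$. Apply (MM) with $\eta=\kappa/(3C_1)$, obtaining $\mu$, which we may take to be at least $3$. Set $\varepsilon_0=1/(\mu C_1)$, and fix $\varepsilon\le\varepsilon_0$. Apply (MM) again with $\eta'=\kappa\varepsilon/6$, obtaining $\mu'\ge1$, and set $C_2=2\mu'+1$.

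If $M^\varepsilon<2$, then $M$ is bounded and direct evaluation suffices. Otherwise we pad with zeros so that $q=\lfloor M^\varepsilon\rfloor\ge2$. Then
\[
 s^\mu\le M,\qquad qrs\le q^{3C_1}\le M.
\]
We also pad $N$ to a multiple of $r$, which at most doubles it. The costs are as follows.

\emph{Line 2.} There are $2sr$ linear forms in $rq$ variables. They cost $O(sr^2q)=O(sM)$ per group.

\emph{Line 3.} Since $r\le s$ and $M\ge s^\mu$, (MM) gives the cost $O(s^{1+\eta}M)=O(sMq^{\kappa/3})$ per group.

\emph{Line 4.} The two matrices have size $sM\times rM$ and are the same for all groups. Forming them costs $O(qrsM^2)=O(M^3)=O(N)$. They are applied to $N/r\ge M^{2\mu'}\ge(sM)^{\mu'}$ vectors. By (MM), this costs $O((sM)^{1+\eta'})=O(sM\cdot M^{\kappa\varepsilon/3})$ per group.

\emph{Line 5.} The inner products cost $O(sM)$ per group.

There are $N/r$ groups, and $s/r\le C_1M^{\kappa\varepsilon/3}$. The total cost is therefore $O(NM^{1+2\kappa\varepsilon/3})$. The derivatives follow from (BS).
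\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
Let $g_i=h_i$ be the values of the $M$ monomials at atom $i$. They cost at most $M$ products per atom. Every monomial with at most $\nu$ factors is a product of two of them, so $\varphi_a(A^{(i)})=g_i^{\top}T_ah_i$ for a matrix $T_a$ whose entries are coefficients of $\varphi_a$ or zero. The required values are $\partial\Psi/\partial f_{ia}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Keep the constants from the proof of Theorem~\ref{thm:three}, and use the identity for the given $q$. For fixed $T$, the left side of \eqref{eq:twotrees} is the tensor $T^{\oplus r}$. Each of the two terms on the right is obtained by linear substitutions from the tensor of an $s\times r$ by $r\times M$ matrix product. By (MM),
\[
 R(T^{\oplus r})=O(s^{1+\eta}M)=O(rq^{2\kappa/3}M).
\]
Let $\rho=\lceil R(T^{\oplus r})/r\rceil$. For any tensor $S$, the tensor $(T\otimes S)^{\oplus r}$ is a restriction of $S^{\oplus r\rho}$, so its rank is at most $\rho R(S^{\oplus r})$. Induction gives $R((T^{\otimes j})^{\oplus r})\le r\rho^j$, and hence $\widetilde R(T)\le\rho$.
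\end{proof}

\subsection{Splitting the Basis Into Three Factors}

\begin{lemma}\label{lem:split}
Let $\cK$ be a set of $K$ monomials of description size at most $E$, and write $K=q_0M_0^2$ with real $q_0,M_0\ge1$. There are three lists of monomials, of lengths at most $EM_0$, $E^2q_0$ and $EM_0$, such that every member of $\cK$ is a product of one entry from each list. Every entry has at most $E$ factors.
\end{lemma}

\begin{proof}
Delete the vertices of the describing graph that lie on no source--sink path. Let $Y(v)$ be the number of paths from $v$ to the sink. This number equals $K$ at the source and $1$ at the sink, and it does not increase along edges.

Fix a vertex $v$ and a threshold $\theta\ge1$. Consider the paths from $v$ that stop at their first vertex with $Y\le\theta$. We claim that there are at most
\begin{equation}\label{eq:count}
 \max\{1,\ EY(v)/\theta\}
\end{equation}
of them. If $Y(v)\le\theta$, only the empty path qualifies. Otherwise, classify the paths by their last edge. This edge starts at a vertex $v'$ with $Y(v')>\theta$. Each path from $v$ to $v'$ has $Y(v')$ continuations to the sink, so there are at most $Y(v)/\theta$ such paths. Summing over the edges gives \eqref{eq:count}.

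Cut each source--sink path at its first vertex with $Y\le q_0M_0$, and again at its first vertex with $Y\le M_0$. This divides it into a head, a middle and a tail, any of which may be empty. By \eqref{eq:count}, there are at most $EK/(q_0M_0)=EM_0$ heads, and at most $Eq_0$ middles starting at any one vertex. At most $M_0$ tails start at any one vertex. As there are at most $E$ vertices, the products of the labels along these pieces give the required lists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use Theorem~\ref{thm:three} with $\kappa=1/4$ and $\varepsilon=\varepsilon_0$. Apply Lemma~\ref{lem:split} with
\[
 M_0=K^{1/(2+\varepsilon)},\qquad q_0=M_0^\varepsilon.
\]
At each atom, evaluate the three lists directly and multiply the middles by $w_i$. This costs $O(E^3M_0)$ per atom.

Put $M=\lceil EM_0\rceil$ and $q=\lfloor M^\varepsilon\rfloor\ge q_0/2$. Divide the middles into at most $2E^2$ lists of length at most $q$. Then $\Phi$ is a sum of at most $2E^2$ expressions of the form \eqref{eq:three}. Here $g$ holds the heads, $h$ the tails, and $f$ one list of weighted middles. Each coefficient $c_\bk$ is placed in the matrix entry given by its three pieces, and all other entries are zero.

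For a suitable absolute constant $C_0$, the assumption $N\ge(EK)^{C_0}$ implies $N\ge M^{C_2}$. The cost per atom is then
\[
 O\big(E^3M_0+E^2M^{1+\varepsilon/4}\big)
 =O\big(E^4K^{(1+\varepsilon/4)/(2+\varepsilon)}\big)
 =O\big(E^4K^{1/2-\delta_0}\big),
\]
where $\delta_0=\varepsilon/(8+4\varepsilon)>0$. The derivatives follow from (BS).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\delta_0/2$, and choose an integer $\nu_0$ with $\delta(\nu_0-1)\ge28$. In each case it suffices to find a description size with $E^4=O(K^\delta)$. The cost bound then follows from Theorem~\ref{thm:general}, and $(EK)^{C_0}\le K^C$ for an absolute constant $C$, because $K\ge2$.

\emph{The ACE basis.} Order the $O(D^3)$ features of degree at most $D$, and choose their multiplicities one after another. A vertex records the number of features processed, the order and degree used so far, the current value of $\sum m_t$ and, for $O(3)$, the parity of $\sum l_t$. We allow only order at most $\nu$ and degree at most $D$, so that $|\sum m_t|\le D$. An edge chooses the multiplicity $j$ of the next feature $A_k$ and is labelled $A_k^j$. The final vertices that satisfy the symmetry conditions are joined to the sink by an edge labelled $1$. Since $\nu\le D$, there are $O(D^6)$ vertices and $O(D^7)$ edges. Thus $E^4=O(D^{28})$.

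To bound $K$ from below, take integers $1\le m_1\le\dots\le m_{\nu_0-1}\le D/(2\nu_0)$, and put $m_{\nu_0}=-\sum_{t<\nu_0}m_t$. Where these indices are present, set $n_t=0$ and $l_t=|m_t|$. This gives distinct members of $\cK_G(\le\nu,D)$. Hence $K=\Omega(D^{\nu_0-1})$, and $E^4=O(K^\delta)$.

\emph{Dense polynomials.} The same graph, recording only the number of variables processed and the number of factors used, has size $E=O(F\nu^2)$. With $H=\max\{F,\nu\}$, we have $E^4=O(H^{12})$ and $K\ge\binom{H+\nu_0}{\nu_0}\ge H^{\nu_0}/\nu_0!$. Again $E^4=O(K^\delta)$.

\emph{Multilinear polynomials.} A path of $\nu$ steps, each with $F$ parallel edges, gives $E=F\nu$. Since $F^4\le F^{\delta\nu/2}$ and $\nu^4=O(2^{\delta\nu/2})$, we have $E^4=O(F^{\delta\nu})=O(K^\delta)$.
\end{proof}

\subsection{The Square-Root Barrier}\label{sec:lower}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
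(i) A program with $L$ multiplications of non-constant quantities is determined by $2L+1$ linear combinations of the constant $1$, the inputs and the earlier products. It thus has at most $(2L+1)(L+F+1)$ parameters, and the coefficients of its output are polynomials in them. If this number is less than $K'$, the computable members of the space lie in a proper algebraic subset. For a generic member we therefore have $2(L+F+1)^2\ge K'$.

(ii) Suppress the root of the tree. The leaf $c$ is then adjacent to a vertex whose other two branches partition $x^1,\dots,x^\nu$. Let $J$ index the larger branch, so that $\lceil\nu/2\rceil\le\#J<\nu$. The edge leading to this branch has at least two leaves on each side. One of its sides is therefore the leaf set of an internal node of the original tree. The number of products at that node is at least the rank of \eqref{eq:multi}, viewed as a matrix across this edge. Write \eqref{eq:multi} as
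\[
 \sum_{i}\sum_{(k_t)_{t\in J}}\Big(\prod_{t\in J}x^t_{ik_t}\Big)
 \Big(\sum_{(k_t)_{t\notin J}}c_{k_1\cdots k_\nu}\prod_{t\notin J}x^t_{ik_t}\Big).
\]
In each of the two families of factors, distinct members have no monomial in common. Both families are thus linearly independent, and the rank is $NF^{\#J}$.
\end{proof}

Finally, we justify the dimension estimate for $O(3)$ in \S~\ref{sec:barrier}. Fix $\nu\ge3$ and put $H=\lfloor D/(3\nu)\rfloor$. Choose $0\le n_1<\dots<n_\nu\le H$. Choose $l_1,\dots,l_\nu$ with even sum, and $\nu-3$ intermediate angular momenta, all in $[H,2H]$. All triangle inequalities hold, so sequential Clebsch--Gordan coupling gives $\Omega(D^{3\nu-3})$ linearly independent invariants of total degree at most $D$. Since the condition $\sum_tm_t=0$ gives $K=O(D^{3\nu-1})$, it follows that $K'=\Omega(K/D^2)$.

\begin{thebibliography}{99}

\bibitem{ALPPW} J. Alman, B. Li, N. Pant, K. Pratt and R. Williams, \emph{Finding hypercliques faster than brute force}, arXiv:2611.05082, 2026.

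\bibitem{AMS} N. Alon, A. Moitra and B. Sudakov, \emph{Nearly complete graphs decomposable into large induced matchings and their applications}, J. Eur. Math. Soc. 15 (2013), 1575--1596.

\bibitem{AKK} P. Austrin, P. Kaski and K. Kubjas, \emph{Tensor network complexity of multilinear maps}, Theory Comput. 18 (2022).

\bibitem{BS} W. Baur and V. Strassen, \emph{The complexity of partial derivatives}, Theoret. Comput. Sci. 22 (1983), 317--330.

\bibitem{BK} R. P. Brent and H. T. Kung, \emph{Fast algorithms for manipulating formal power series}, J. ACM 25 (1978), 581--595.

\bibitem{Drautz} R. Drautz, \emph{Atomic cluster expansion for accurate and transferable interatomic potentials}, Phys. Rev. B 99 (2019), 014104.

\bibitem{Dusson} G. Dusson, M. Bachmayr, G. Cs\'anyi, R. Drautz, S. Etter, C. van der Oord and C. Ortner, \emph{Atomic cluster expansion: completeness, efficiency and stability}, J. Comput. Phys. 454 (2022), 110946.

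\bibitem{Fischer} N. Fischer, \emph{The hyperclique hypothesis is false}, arXiv:2611.03880, 2026.

\bibitem{vdHL} J. van der Hoeven and G. Lecerf, \emph{Amortized multi-point evaluation of multivariate polynomials}, J. Complexity 74 (2023), 101693.

\bibitem{KO} I. Kaliuzhnyi and C. Ortner, \emph{Optimal evaluation of symmetry-adapted $n$-correlations via recursive contraction of sparse symmetric tensors}, arXiv:2202.04140, 2022.

\bibitem{KU} K. S. Kedlaya and C. Umans, \emph{Fast polynomial factorization and modular composition}, SIAM J. Comput. 40 (2011), 1767--1802.

\bibitem{LR} G. Lotti and F. Romani, \emph{On the asymptotic complexity of rectangular matrix multiplication}, Theoret. Comput. Sci. 23 (1983), 171--185.

\bibitem{PACE} Y. Lysogorskiy et al., \emph{Performant implementation of the atomic cluster expansion (PACE) and application to copper and silicon}, npj Comput. Mater. 7 (2021), 97.

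\bibitem{MN} M. A. Maddah-Ali and U. Niesen, \emph{Fundamental limits of caching}, IEEE Trans. Inform. Theory 60 (2014), 2856--2867.

\bibitem{NSSV} V. Neiger, B. Salvy, \'E. Schost and G. Villard, \emph{Faster modular composition using two relation matrices}, arXiv:2601.17422, 2026.

\bibitem{NW} N. Nisan and A. Wigderson, \emph{Hardness vs randomness}, J. Comput. System Sci. 49 (1994), 149--167.

\bibitem{NZ} M. N\"usken and M. Ziegler, \emph{Fast multipoint evaluation of bivariate polynomials}, in: Algorithms -- ESA 2004, Lecture Notes in Comput. Sci. 3221, 544--555.

\bibitem{Pan} V. Y. Pan, \emph{New fast algorithms for matrix operations}, SIAM J. Comput. 9 (1980), 321--342.

\bibitem{PS} M. S. Paterson and L. J. Stockmeyer, \emph{On the number of nonscalar multiplications necessary to evaluate polynomials}, SIAM J. Comput. 2 (1973), 60--66.

\bibitem{Shapeev} A. V. Shapeev, \emph{Moment tensor potentials: a class of systematically improvable interatomic potentials}, Multiscale Model. Simul. 14 (2016), 1153--1173.

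\bibitem{Shitov} Y. Shitov, \emph{Counterexamples to Strassen's direct sum conjecture}, Acta Math. 222 (2019), 363--379.

\bibitem{SB} E. Solomonik and M. Bl\"aser, \emph{Simultaneous matrix multiplication by tensor contraction aggregation}, arXiv:2610.26563, 2026.

\bibitem{Strassen} V. Strassen, \emph{The asymptotic spectrum of tensors}, J. Reine Angew. Math. 384 (1988), 102--152.

\bibitem{Uz} P. Uzna\'nski, \emph{Rectangular matrix multiplication from polynomial products}, arXiv:2610.10494, 2026.

\end{thebibliography}

\end{document}
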